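\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,mathtools,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\T}{\mathbb T}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\pr}{pr}
\title{Riemannian Sample-Average Approximation without Localization: Topological Obstructions and a Classification up to Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

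\begin{document}\maketitle

\begin{abstract}
Inference from a computed minimizer on a compact manifold requires that the solver has reached the right basin. We ask which manifolds carry a loss that removes this concern, in that no sample produces a spurious local minimum. We consider all real-analytic losses for which every point is a possible nondegenerate target. Exactly eleven closed connected manifolds of dimension one, two or three carry such a loss. In every dimension, its existence forces the fundamental group to have a center of finite index and the first homology to have only torsion of order two. Rotations modulo a finite symmetry group admit such a loss only for the trivial group and the Klein four-group. On an excluded manifold, every loss in the class has a data distribution under which a Wald region centered at an exact local minimizer has coverage tending to zero. Smooth examples show that analyticity cannot be dropped.
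\end{abstract}

\section{Introduction}

A least-squares average of rotation matrices can be found by local search, because its objective has no suboptimal local minimum, whatever the data. The same holds for the mean direction of unit vectors and for the principal axis of a point cloud. The orientation of a cubic crystal is a rotation known only up to 24 symmetries, and equally natural least-squares criteria are used to average such orientations (Arnold et al., 2018). One might hope that a careful choice of criterion makes this problem as easy as the first three. We show that no real-analytic criterion does, and that the reason is the topology of the parameter space.

The question comes from the work of Chang, Hu and Qiao (2026) on sample-average approximation (SAA) along a Markov trajectory. Their results hold on any compact manifold and turn a small gradient residual into a valid confidence region, provided that the iterate is localized near the population minimizer. Their linear losses on spheres and tori and their Grassmann loss have no spurious local minima. In contrast, adding a second harmonic to their circle loss traps 28.5\% of the initializations in one of their experiments. On the circle, then, the difficulty depends on the choice of loss. We ask when it is forced by the manifold.

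Landscape analysis usually starts from a given loss and a model for the data (Mei et al., 2018). Boumal et al. (2026) derive topological restrictions from a global Polyak--\L ojasiewicz inequality for a single function. For means on manifolds, Hundrieser et al. (2024) show that nonunique global minimizers prevent uniform estimation. Our question concerns all losses at once, and the obstruction comes from averaging: every closed connected manifold carries individual functions with only one local minimum.

The closest results are in submanifold geometry; see Cecil and Ryan (1985) and Gorodski (2006). Banchoff (1970) showed that a closed surface meeting every ball and every complement of a ball in a connected set is a sphere, a torus or a projective plane. A submanifold is \emph{taut} if every nondegenerate squared distance function is a perfect Morse function over $\Z_2$. Thorbergsson (1988) found homological obstructions to tautness, which exclude lens spaces other than projective space. Pinkall and Thorbergsson (1989) showed that taut three-manifolds have seven diffeomorphism types. However, these results concern one loss, the squared Euclidean distance, and constrain its critical points of every index for every center.

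We constrain only local minima, only for objectives that a sample can produce, and we allow any analytic loss. The same lists nevertheless result. Since taut submanifolds are algebraic (Chi, 2011), our classification contains the list of Pinkall and Thorbergsson. Our hypothesis is strictly weaker: squared distance on a prolate spheroid satisfies it, although the spheroid is not taut. We also obtain restrictions on the fundamental group in all dimensions.

The proof shows that the fundamental group is generated by plane convex curves along which some objective is minimized. Analytic perturbation of a Hessian eigenvalue moves each such curve around every loop of the manifold. There are only $m$ eigenvalues in dimension $m$, so each generator has few conjugates. The study of minimizer sets follows Kuiper's method of top-sets (Cecil and Ryan, 1985), and rigidity due to analyticity appears for tight surfaces in Thorbergsson (1991). Isolating a minimizer by mixing in a distribution that favors it is also used by Hundrieser et al. (2024).

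Section~\ref{sec:setup} defines the class of losses. Section~\ref{sec:theory} states the results, Section~\ref{sec:crystal} applies them to orientations with symmetry, and Section~\ref{sec:discussion} lists what remains open. The appendices contain all proofs.

\section{Methodology}\label{sec:setup}

\subsection{Statistical setting}

Let $\M$ be a compact connected real-analytic manifold without boundary, of dimension $m\ge1$, with a smooth Riemannian metric. Let $\Xi$ be any data space. A \emph{loss} is a function $\ell:\M\times\Xi\to\R$ that is $C^\infty$ in its first argument. It is \emph{analytic} if each $\ell(\cdot,z)$ is real analytic. For a finitely supported distribution $P$ and a sample $\xi_1,\ldots,\xi_N$, write
\[
f_P(x)=\mathbb E_P\,\ell(x,\xi),\qquad L_N(x)=\frac1N\sum_{i=1}^N\ell(x,\xi_i).
\]
A loss whose targets stay in a small chart says nothing about the rest of $\M$. We therefore require every point to be a possible target.

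\begin{definition}\label{def:regular}
A loss is \emph{regular} if for each $x\in\M$ there is a finitely supported $P_x$ such that $x$ is the unique minimizer of $f_{P_x}$, and both $\Hess f_{P_x}(x)$ and the covariance of $\grad\ell(x,\xi)$ under $P_x$ are positive definite.
\end{definition}

These are the usual conditions for a nondegenerate normal limit. They hold whenever $\ell$ is smooth on $\M\times\M$ and $z$ is the unique and nondegenerate minimizer of $\ell(\cdot,z)$. Indeed, $z\mapsto\grad\ell(x,z)$ is then a local diffeomorphism at $z=x$. For a basis $(e_j)$ of $T_x\M$ and small $\varepsilon$, take $P_x$ uniform on the $2m$ nearby points with scores $\pm\varepsilon e_j$. Thus, for any analytic embedding of $\M$, the loss $\|x-z\|^2$ and robust versions such as $\log(1+\|x-z\|^2)$ are regular and analytic.

\subsection{Computed estimators}

\begin{definition}
A loss is \emph{benign} if, for every $N$ and every sample, each local minimizer of $L_N$ is a global minimizer.
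\end{definition}

Neither definition depends on the metric. For $\varepsilon>0$, call $x$ an \emph{$\varepsilon$-second-order point} if
\begin{equation}\label{eq:sosp}
\|\grad L_N(x)\|\le\varepsilon,\qquad \Hess L_N(x)\succeq-\varepsilon I.
\end{equation}
Unlike localization, this can be checked at the iterate.

The Wald region of Chang et al. (2026) at a computed point $x$ is the image under $\operatorname{Exp}_x$ of the ellipsoid $\{v:N\langle v,\widehat{\mathsf H}\widehat{\mathsf S}^{-1}\widehat{\mathsf H}v\rangle\le\chi^2_{m,1-\alpha}\}$. Here $\widehat{\mathsf H}=\Hess L_N(x)$, and $\widehat{\mathsf S}$ is the batch-means covariance of the scores at $x$, with batch length $b_N=o(N)$. The region is empty if either operator is singular.

\section{Theoretical Results}\label{sec:theory}

\subsection{Localization and validity of confidence regions}

The benign losses are exactly those for which derivatives at the iterate can replace localization.

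\begin{proposition}\label{prop:inference}
Let $\ell$ be regular.
\begin{enumerate}
\item[(a)] If $\ell$ is benign, there is a constant $K$, independent of $N$ and the sample, such that \eqref{eq:sosp} implies $L_N(x)\le\min L_N+K\varepsilon$.
\item[(b)] If $\ell$ is not benign, there is a finitely supported $P$ with a unique minimizer $x^*$, at which the Hessian and score covariance are positive definite, with the following property. For every stationary ergodic Markov chain with marginal $P$, with probability tending to one $L_N$ has a local minimizer with positive definite Hessian whose Wald region does not contain $x^*$.
\end{enumerate}
\end{proposition}

In case (a), an $o_{\mathbb P}(1)$-second-order point has a vanishing objective gap. Under the assumptions of Chang et al. (2026), their Theorem~3.1 then localizes it. Their one-step and coverage results therefore apply at their stated gradient tolerances, with no separate localization hypothesis.

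\subsection{Obstructions in every dimension}

\begin{theorem}[Fundamental group]\label{thm:group}
Suppose $\M$ carries a regular analytic benign loss.
\begin{enumerate}
\item[(a)] The group $\pi_1(\M)$ has a generating set that is invariant under conjugation and consists of at most $m$ pairs $\{\gamma,\gamma^{-1}\}$. Its center has index at most $2^m m!$.
\item[(b)] $H_1(\M;\Z)\cong\Z^a\oplus\Z_2^b$ with $a+b\le m$, and this group is nonzero unless $\M$ is simply connected.
\item[(c)] If $\M$ is aspherical, it is homotopy equivalent to a torus.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:inference}(b) thus applies to \emph{every} regular analytic loss on a negatively curved manifold, a flat manifold other than a torus, a lens space with fundamental group of order above two, or a homology sphere that is not simply connected.

\subsection{Classification up to dimension three}

Write $Q_8$ for the quaternion group and $\Sp^1\tilde\times\Sp^2$ for the nonorientable sphere bundle over the circle.

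\begin{theorem}[Classification]\label{thm:class}
For $m\le3$, the manifold $\M$ carries a regular analytic benign loss if and only if it is diffeomorphic to one of the following.
\[
\begin{array}{ll}
m=1:&\Sp^1;\\
m=2:&\Sp^2,\quad\RP^2,\quad\T^2;\\
m=3:&\Sp^3,\quad\RP^3,\quad\Sp^3/Q_8,\quad\Sp^1\times\Sp^2,\quad\Sp^1\tilde\times\Sp^2,\quad\Sp^1\times\RP^2,\quad\T^3.
\end{array}
\]
In each case one may take $\ell(x,z)=\|x-z\|^2$ for a suitable embedding.
\end{theorem}

In these dimensions, if any analytic loss succeeds, then an extrinsic least-squares loss does. Both theorems fail for losses that are only smooth.

\begin{theorem}[Smooth losses]\label{thm:smooth}
For every $g\ge1$, the connected sum of $g$ copies of $\Sp^1\times\Sp^2$ carries a regular benign $C^\infty$ loss.
\end{theorem}

For $g\ge2$ the fundamental group is free and has trivial center, so no regular analytic loss on this manifold is benign.

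\section{Orientations with symmetry}\label{sec:crystal}

The orientation of an object with finite rotational symmetry group $\Gamma$ is a point of $\mathrm{SO}(3)/\Gamma$. Such data occur in crystallography and seismology (Arnold et al., 2018) and in cryo-electron microscopy (Zhang et al., 2023). The fundamental group is the preimage of $\Gamma$ in the unit quaternions, of order $2|\Gamma|$. The only nontrivial finite groups in Theorem~\ref{thm:class} are $\Z_2$ and $Q_8$.

\begin{corollary}
The space $\mathrm{SO}(3)/\Gamma$ carries a regular analytic benign loss if and only if $\Gamma$ is trivial or the Klein four-group.
\end{corollary}

Of the eleven crystallographic rotation groups, only the triclinic and orthorhombic ones qualify. For cubic, hexagonal or icosahedral symmetry, no choice of analytic embedding, kernel or robustification removes the spurious minima. This is a worst-case statement over samples. It does not prevent a well-initialized solver from succeeding on concentrated data.

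\section{Discussion}\label{sec:discussion}

For analytic losses, the need for localization can be a property of the parameter space, and up to dimension three we have determined exactly when it is. In higher dimensions our conditions are only necessary, and they say nothing about simply connected manifolds. For smooth losses, Theorem~\ref{thm:smooth} gives infinitely many further three-manifolds. We do not settle whether smooth losses add any surface to the list.

\appendix
\section*{Supplementary Material}

\section{Supporting results for the obstructions}

\subsection{Reduction to height functions}

For $\M\subset\R^n$, write $h_u(x)=\langle u,x\rangle$ and $\psi(u)=\min_\M h_u$, and let $A(u)$ be the set of minimizers of $h_u$. The empty set counts as connected.

\begin{lemma}\label{lem:embed}
Let $\ell$ be regular. There are an embedding $\M\subset\R^n$ lying in no affine hyperplane, an open convex semialgebraic cone $C\subset\R^n$, and a smooth map $q:\M\to C$ with these properties. For $u\in C$, the function $h_u$ is a constant plus a positive combination of finitely many $\ell(\cdot,z)$. Each $x$ is the unique minimizer of $h_{q(x)}$ and is nondegenerate. If $\ell$ is analytic, the embedding and $q$ can be taken analytic.
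\end{lemma}

\begin{proof}
The scores on the support of $P_{x_0}$ span $T_x\M$ for $x$ near $x_0$. A small change of the weights therefore makes $x$ critical. The new objective is $C^2$-close to $f_{P_{x_0}}$, so $x$ is its unique and nondegenerate minimizer. Cover $\M$ by finitely many such neighborhoods and let $Z$ be the union of the supports.

The spaces $\{w\in\R^Z:\sum_z w_z\grad\ell(x,z)=0\}$ form a vector bundle over $\M$. Consider the vectors with positive entries for which $x$ is the unique and nondegenerate minimizer of $\sum_z w_z\ell(\cdot,z)$. They form an open subset with convex fibers. The fibers are nonempty, since small weights on the unused points of $Z$ can be compensated. A partition of unity gives a smooth section.

Choose a basis $\phi_1,\ldots,\phi_n$ of the span of $\{\ell(\cdot,z):z\in Z\}$ modulo constants. The map $(\phi_1,\ldots,\phi_n)$ is an immersion because the scores span, and is injective by uniqueness of the minimizers. Let $C$ and $q$ be the images of the open positive orthant and of the section under the surjection $\R^Z\to\R^n$. In the analytic case, approximate $q$ uniformly by a polynomial map and project onto the normal spaces of $\M$.
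\end{proof}

A nondegenerate local minimizer that is not global persists when weights are replaced by nearby rationals. Hence, for a benign loss,
\begin{equation}\label{eq:comb}
\parbox{0.82\textwidth}{every nondegenerate local minimizer of a finite positive combination of the functions $\ell(\cdot,z)$ is global.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:inference}]
(a) Choose $w\in\R^n$ with $\grad h_w(x)=-\grad L_N(x)$ and $\|w\|\le K'\varepsilon$. For large $K''$, the vector $u=w+K''\varepsilon q(x)$ lies in $C$, and $x$ is a nondegenerate local minimizer of $L_N+h_u$. By compactness, $K'$ and $K''$ can be chosen independently of $x$ and the sample. By \eqref{eq:comb}, $L_N(x)-\min L_N\le\max h_u-\min h_u\le K\varepsilon$.

(b) Let $y$ be a nonglobal local minimizer of some empirical objective. Adding a small multiple of $f_{P_y}$ makes it nondegenerate and keeps it nonglobal. Let $x^*$ be a global minimizer of the sum, add a much smaller multiple of $f_{P_{x^*}}$, and normalize. The resulting $P$ has the stated properties at $x^*$, and $f_P$ has a nondegenerate local minimizer $y^*\ne x^*$. The empirical frequencies converge to $P$. By the implicit function theorem, with probability tending to one $L_N$ has a local minimizer $y_N\to y^*$ with $\|\widehat{\mathsf H}^{-1}\|=O(1)$. The scores are bounded, so $\|\widehat{\mathsf S}\|=O(b_N)$. The Wald region has radius $O(\sqrt{b_N/N})\to0$ and misses $x^*$.
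\end{proof}

\begin{lemma}\label{lem:connected}
Let $D\subset\R^n$ be open. If $h_u$ has only one local minimizer for a dense set of $u\in D$, then $\{h_u\le c\}$ is connected for all $u\in D$ and $c\in\R$.
\end{lemma}

\begin{proof}
Suppose the set splits into two disjoint nonempty compact parts. Choose disjoint compact neighborhoods of them. Since $h_u>c$ on their boundaries, $h_{u'}$ has a local minimizer in each for all $u'$ near $u$.
\end{proof}

For almost every $u$, the function $h_u$ is Morse by Sard's theorem, and $A(u)$ is a point because the concave function $\psi$ is differentiable at $u$. By \eqref{eq:comb}, Lemma~\ref{lem:connected} applies with $D=C$. A regular analytic benign loss therefore gives the following situation, which is all that the rest of this appendix uses.

\medskip\noindent\textbf{(H)} \emph{$\M\subset\R^n$ is a closed connected analytic submanifold and $C$ is an open convex semialgebraic cone. All sublevel sets of $h_u$ are connected for $u\in C$. The map $q:\M\to C$ is analytic, and $x$ is the unique and nondegenerate minimizer of $h_{q(x)}$.}
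\medskip

Sets defined from these data by first-order formulas are globally subanalytic. We use the standard dimension theory, triangulation and Whitney stratification of such sets (van den Dries and Miller, 1996). In particular, closures and subanalytic injections preserve dimension, and a compact set of dimension at most one is a finite graph.

\subsection{Ovals and minimizer sets}

Let $\pr$ be the nearest-point projection onto $\M$, which is analytic on a tubular neighborhood. There, set
\[
\rho(y)=\langle q(\pr y),\,y-\pr y\rangle .
\]
Then $\rho=0$ and $\nabla\rho=q$ on $\M$. For distinct $x,y\in\M$ we have $\langle q(x),y-x\rangle>0$. Hence, for an affine subspace $W$,
\begin{equation}\label{eq:regzero}
\parbox{0.82\textwidth}{if $\M\cap W$ has at least two points, each is a regular zero of $\rho|_W$.}
\end{equation}

\begin{lemma}\label{lem:section}
Let $W$ have dimension $k\ge2$ and suppose $\dim(\M\cap W)\ge k-1$. Then $\M\cap W$ is a component of the set of regular zeros of $\rho|_W$, and it bounds a strictly convex body in $W$.
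\end{lemma}

\begin{proof}
The regular zeros form an analytic hypersurface $Y$ of $W$ containing $\M\cap W$. The analytic function $\|y-\pr y\|^2$ vanishes on an open subset of $Y$, hence on a component $Y_0$. This component is closed in $\M\cap W$ and so is compact. Every point of $\M\cap W$ is an exposed point of its convex hull $B$. Thus $Y_0\subset\M\cap W\subset\partial B$, where the relative boundary $\partial B$ is a topological sphere of dimension at most $k-1$. By invariance of domain the three sets coincide.
\end{proof}

An \emph{oval} is an infinite intersection of $\M$ with an affine two-plane. By Lemma~\ref{lem:section} it is a closed strictly convex analytic curve. It is \emph{essential} if it is not contractible in $\M$. The diameters of essential ovals are bounded away from zero.

A compact set has the \emph{two-piece property} if its intersection with every closed half-space is connected.

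\begin{lemma}\label{lem:top}
For $u\in C$, the set $A(u)$ has the two-piece property. If $\dim A(u)\le1$, it is a point or an oval. If $\dim\aff A(u)\le3$, it is a point, an oval or a convex analytic two-sphere.
\end{lemma}

\begin{proof}
For any $w$ and $c$,
\[
A(u)\cap\{h_w\le c\}=\bigcap_{\varepsilon>0}\bigl\{y\in\M:h_u(y)-\psi(u)\le\varepsilon\,(c-h_w(y))\bigr\}.
\]
The sets on the right decrease as $\varepsilon\downarrow0$. They are sublevel sets of $h_{u+\varepsilon w}$, hence compact and connected for small $\varepsilon$, and so is their intersection. The same argument shows that the minimizers of a linear function on a two-piece set form a two-piece set.

We show by induction on $k=\dim\aff A$ that a two-piece set $A=\M\cap\aff A$ of dimension at most one is a point or an oval. The case $k=1$ cannot occur, since $A$ is connected and a line meets $\M$ in at most two points. If $k=2$, then $A$ is infinite and is an oval.

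Suppose $k\ge3$ and let $B$ be the convex hull of $A$. By induction, each proper exposed face of $B$ is a point of $A$ or a plane disc bounded by an oval in $A$. The finite graph $A$ contains finitely many ovals. Since $\partial B\setminus A$ is dense in $\partial B$, the boundary is a finite union of such discs. Thus $k=3$ and $B$ is a polytope. This is impossible, because the infinitely many points of $A$ are all extreme. The last assertion now follows from Lemma~\ref{lem:section}.
\end{proof}

\subsection{Generators and first homology}

Let $T$ be the closure in $C$ of the set of $u$ for which $A(u)$ is not a point. On $X=C\setminus T$, the minimizer defines a continuous map $\sigma:X\to\M$. Having a unique nondegenerate minimizer is an open condition. Hence $q(\M)\subset X$, and for $u\in X$ the segment from $u$ to $q(\sigma(u))$ lies in $X$. Since $\sigma\circ q$ is the identity, $\sigma$ is a homotopy equivalence.

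Take a finite Whitney stratification of $C$ into connected analytic strata on which $\psi$ is analytic, compatible with $T$ and with the set where $A(u)$ is a point. Let $u$ lie in a stratum $S$ and let $x\in A(u)$. The nonnegative function $u'\mapsto\langle u',x\rangle-\psi(u')$ vanishes at $u$. Differentiating along $S$ determines the projection of $x$ onto $T_uS$, so
\begin{equation}\label{eq:normal}
A(u)\subset x+(T_uS)^\perp .
\end{equation}
By Lemma~\ref{lem:top}, $T$ has codimension at least two. On strata of codimension two $A(u)$ is a point or an oval, and in codimension three it may also be a two-sphere.

Let $S$ have codimension two. A \emph{meridian} at $u\in S$ is the loop $u+\varepsilon w$ in $X$, where $\varepsilon$ is small and $w$ runs over the unit circle of $(T_uS)^\perp$. As $\varepsilon\to0$, the point $\sigma(u+\varepsilon w)$ converges uniformly to the unique minimizer of $h_w$ on $A(u)$. Therefore, within any given neighborhood of $A(u)$, the image of a small meridian under $\sigma$ is homotopic to the point $A(u)$ or to the oval $A(u)$ traversed once. All meridians of $S$ are freely homotopic up to orientation.

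Let $\K_x\subset\pi_1(\M,x)$ consist of the nontrivial elements freely homotopic to an oval $A(u)$, with either orientation, for $u$ in a stratum of codimension two. We write $\K$ when the base point is immaterial. This set is closed under conjugation and inversion. Let $G$ be the abelian group with a generator $[c]$ for each conjugacy class $c\subset\K$ and relations $[c^{-1}]=-[c]$. Put $[1]=0$.

\begin{proposition}\label{prop:homology}
The set $\K$ generates $\pi_1(\M)$, and the natural map $G\to H_1(\M;\Z)$ is an isomorphism.
\end{proposition}

\begin{proof}
A smooth loop in $X$ bounds a disc in the convex set $C$ that is transverse to the strata of $T$. It is therefore a product of conjugates of meridians, which proves the first claim.

Let $F$ be a map from an oriented disc or two-sphere to $C$, transverse to the strata of $T$, with boundary in $X$. For $p\in F^{-1}(T)$, let $c_p$ be the conjugacy class of the image under $\sigma\circ F$ of a small positive circle about $p$. Set $\Theta(F)=\sum_p[c_p]\in G$.

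We claim that $\Theta$ vanishes on spheres. Extend $F$ transversally over the three-ball. The preimage of $T$ consists of a one-manifold and finitely many points mapped to strata of codimension three. Remove small balls about these points, with transverse boundaries. The two ends of each remaining arc contribute opposite terms. It therefore suffices to treat a sphere mapped close to a point $u_0$ of a stratum of codimension three.

Let $U$ be a thin tubular neighborhood of $A(u_0)$ in $\M$. It contains $A(u)$ for all $u$ near $u_0$. Unless $A(u_0)$ is an essential oval, loops in $U$ are contractible in $\M$ and every term vanishes. If it is an essential oval, project $U$ orthogonally to its plane. The winding number about a point inside the oval identifies $\pi_1(U)$ with $\Z$. The winding numbers $k_p$ of the small circles sum to zero, because $\sigma\circ F$ maps the punctured sphere into $U$. Each $k_p$ is the winding number of a point or of an affine image of a convex curve, so $k_p\in\{-1,0,1\}$. Hence $\Theta(F)=(\sum_pk_p)[A(u_0)]=0$.

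Applying $\Theta$ to a spanning disc now gives a well-defined homomorphism $\pi_1(\M)\cong\pi_1(X)\to G$. It sends each element of $\K$ to its own symbol, so it induces an inverse of the natural map.
\end{proof}

\subsection{Continuation of ovals}

Let $\B=\{(x,u):x\in\M,\ u\perp T_x\M\}$ be the normal bundle, of dimension $n$. Write $H_{x,u}$ for the Hessian of $h_u$ at its critical point $x$. Let $\mu_1\le\cdots\le\mu_m$ be the eigenvalues of $H_{x,u}$ relative to the positive definite form $H_{x,q(x)}$, and define
\[
\Phi_i:\B\to\R^n,\qquad\Phi_i(x,u)=u-\mu_i(x,u)\,q(x).
\]
Where the eigenvalue multiplicities are locally constant, these maps are analytic. Let $\B^0$ be the open dense set where, in addition, all $d\Phi_i$ have locally constant rank. For $\beta=(x,u)\in\B^0$, put
\[
O_i(\beta)=\M\cap\bigl(x+(\im d\Phi_i(\beta))^\perp\bigr).
\]

\begin{proposition}\label{prop:continue}
For every $\beta=(x,u)\in\B^0$ and $\gamma\in\K_x$, there is an index $i$ such that $d\Phi_i(\beta)$ has rank $n-2$ and $O_i(\beta)$ is an oval representing $\gamma^{\pm1}$ as a loop based at $x$.
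\end{proposition}

\begin{proof}
\emph{Step 1: an open set of ovals.} Let $S$ be a stratum of codimension two whose ovals are freely homotopic to $\gamma^{\pm1}$. For $w\in S$ and $y\in A(w)$, the form $H_{y,w}$ is positive semidefinite and singular. Thus, for $s\in\R$,
\[
\mu_1(y,w+sq(y))=s,\qquad\Phi_1(y,w+sq(y))=w.
\]
The map $(w,y,s)\mapsto(y,w+sq(y))$ is therefore injective. Its image has dimension $(n-2)+1+1=n$ and contains a nonempty open set $\Omega\subset\B^0$. On $\Omega$, the map $\Phi_1$ takes values in $S$ and has fibers of dimension at most two. The constant rank theorem gives $\im d\Phi_1=T_wS$. By \eqref{eq:normal}, $O_1=A(\Phi_1)$ on $\Omega$.

\emph{Step 2: an analytic family of planes.} Fix $\beta_0\in\Omega$. Choose a path $\beta(t)=(x(t),u(t))$, $0\le t\le1$, from $\beta_0$ to $\beta$ such that change of base point along $x(t)$ carries the class of $O_1(\beta_0)$ to $\gamma^{\pm1}$. Polynomial approximation followed by projection onto $\B$ makes the path analytic.

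By Rellich's theorem, an analytic one-parameter family of real symmetric matrices has analytic eigenvalues and an analytic orthonormal eigenbasis (Kato, 1976, Section~II.6). Applied in an analytic $H_{x,q(x)}$-orthonormal frame along the path, it gives an analytic eigenvalue $\mu(t)$ and eigenvector $v(t)\ne0$ on $[0,1]$, with $\mu(t)=\mu_1(\beta(t))$ for small $t$.

Extend $v(t)$ to a local vector field $\tilde v$, and let $\omega_t$ be the differential at $\beta(t)$ of the Rayleigh quotient $H_{x,u}(\tilde v,\tilde v)/H_{x,q(x)}(\tilde v,\tilde v)$. Since $v(t)$ is an eigenvector, $\omega_t$ does not depend on the extension. Define
\[
D_t:T_{\beta(t)}\B\to\R^n,\qquad D_t(\dot x,\dot u)=\dot u-\mu(t)\,dq(\dot x)-\omega_t(\dot x,\dot u)\,q(x(t)).
\]
This is analytic in $t$. Whenever $\beta(t)\in\B^0$ and $\mu(t)=\mu_i(\beta(t))$, the first-order perturbation formula gives $\omega_t=d\mu_i$, so $D_t=d\Phi_i$.

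The rank of $D_t$ is $n-2$ for small $t$, hence for all but finitely many $t$. The planes $(\im D_t)^\perp$ extend to an analytic family $W_t$ on $[0,1]$: at an exceptional $t_0$, divide their Pl\"ucker coordinates by the largest common power of $t-t_0$. Near $t=1$ we have $D_t=d\Phi_i$ for a fixed $i$. The rank is locally constant there, so it equals $n-2$, and $W_1=(\im d\Phi_i(\beta))^\perp$.

\emph{Step 3: the planes continue to cut ovals.} Let $E_t=\M\cap(x(t)+W_t)$. By Step 1, it is an essential oval for small $t$. On any interval where the $E_t$ are ovals, they form a continuous family of loops based at $x(t)$. Indeed, by Lemma~\ref{lem:section} each is the compact regular zero curve of $\rho$ through $x(t)$ in its plane, and such curves are stable under perturbation.

Suppose $E_t$ is an oval for all $t<t_0$, where $t_0>0$. These ovals are essential, so their diameters are bounded below and $E_{t_0}$ has at least two points. By \eqref{eq:regzero} and the implicit function theorem, the zeros of $\rho$ in $x(t)+W_t$ near $x(t)$ form an arc $s\mapsto y(t,s)$, analytic in $(t,s)$ near $(t_0,0)$. The function $\|y-\pr y\|^2$ vanishes on these arcs for $t<t_0$, and therefore identically. Thus $E_t$ is infinite, and so is an oval, for all $t$ near $t_0$.

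It follows that $E_t$ is an oval for every $t\in[0,1]$. By the choice of path, $E_1=O_i(\beta)$ represents $\gamma^{\pm1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
By Proposition~\ref{prop:continue}, $\K$ consists of at most $m$ inverse pairs. Conjugation acts on $\K$ by permutations that respect inversion, and there are at most $2^mm!$ of these. Since $\K$ generates, the kernel of the action is the center. This proves (a).

The group $G$ has a summand $\Z_2$ for each class $c=c^{-1}$ in $\K$ and a summand $\Z$ for each pair $c\ne c^{-1}$. Proposition~\ref{prop:homology} gives (b).

By Schur's theorem, a group whose center has finite index has a finite commutator subgroup. The fundamental group of a closed aspherical manifold is torsion free, so here it is free abelian. This proves (c).
\end{proof}

\section{Dimensions at most three}

The only closed surfaces whose fundamental group has a center of finite index are $\Sp^2$, $\RP^2$ and $\T^2$. So every surface satisfying (H) is one of these, and has abelian fundamental group. Dimension three needs one more restriction.

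\begin{lemma}\label{lem:three}
Suppose (H) holds, $m=3$, and $\M$ is orientable and lies in no affine hyperplane. Then $\K$ is not of the form $\{a^{\pm1},b^{\pm1},c^{\pm1}\}$ with no two of $a,b,c$ commuting.
\end{lemma}

\begin{proof}
Suppose it is. By Proposition~\ref{prop:continue}, at each $\beta\in\B^0$ the sets $O_1,O_2,O_3$ are ovals representing the three pairs, and all $d\Phi_i$ have rank $n-2$.

\emph{Step 1: (H) also holds with the cone $\R^n$.} The set of $u$ for which $h_u$ is not Morse is closed and equals $\bigcup_i\Phi_i(\B)$. It lies in the closure of $\bigcup_i\Phi_i(\B^0)$, so it has dimension at most $n-2$. Its complement is connected and dense. There the number of local minimizers is locally constant, and it equals one at points of $C$. Lemma~\ref{lem:connected} now applies with $D=\R^n$. It follows that
\begin{equation}\label{eq:psd}
(x,u)\in\B,\quad H_{x,u}\succeq0\quad\Longrightarrow\quad x\in A(u).
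\end{equation}
Indeed, $x$ is an isolated point of a connected sublevel set of $h_{u+\varepsilon q(x)}$, so it minimizes that function. Let $\varepsilon\downarrow0$.

\emph{Step 2: for $u\ne0$, the set $A(u)$ is a submanifold with abelian fundamental group.} By Lemma~\ref{lem:top} we may assume $\dim A(u)\ge2$. At $x\in A(u)$ we have $H_{x,u}\ne0$. Otherwise \eqref{eq:psd} would apply to both $u$ and $-u$, and $\M$ would lie in a hyperplane. So some partial derivative of $h_u$ has nonzero differential at $x$, and $A(u)$ lies locally in a smooth analytic surface. By the identity theorem, it coincides with that surface near each point where its dimension is two. Such points form an open and closed subset of the connected set $A(u)$. Thus $A(u)$ is a closed analytic surface. By Lemma~\ref{lem:top} it satisfies (H) with the cone $\R^n$ and the restriction of $q$, so its fundamental group is abelian.

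\emph{Step 3: only two pairs can be minimizing.} Let $\B'=\{(x,u)\in\B:u\notin\R q(x)\}$. It contains $\B^0$, where the eigenvalues are distinct. For $\beta=(x,u)\in\B'$ we have $\Phi_1(\beta)\ne0$, and $x\in A(\Phi_1(\beta))$ by \eqref{eq:psd}. Let $J(\beta)\subset\pi_1(\M,x)$ be the image of the fundamental group of this set. By Step 2 it is abelian, so it contains at most one of the three pairs.

For $\beta'$ near $\beta$, the set $A(\Phi_1(\beta'))$ lies in a tubular neighborhood of $A(\Phi_1(\beta))$. Hence $J(\beta')\subset J(\beta)$, with base points identified along a short path. For $\beta\in\B^0$, the identity $\Phi_1(x,tu)=t\Phi_1(x,u)$, $t>0$, gives $\Phi_1(\beta)\in\im d\Phi_1(\beta)$. So $h_{\Phi_1(\beta)}$ is constant on $O_1(\beta)$, and $O_1(\beta)\subset A(\Phi_1(\beta))$. By density of $\B^0$, every $J(\beta)$ contains exactly one pair $\kappa(\beta)$, and $\kappa$ is locally constant.

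On $\B^0$ we have $O_1(x,-u)=O_3(x,u)$, so $\kappa(x,-u)\ne\kappa(x,u)$. The complement of the line $\R q(x)$ in the normal space is therefore disconnected, and the normal bundle has rank two. It is orientable, so it has a continuous section $w$ everywhere independent of $q$. The two pairs $\kappa(x,\pm w(x))$ return to themselves along every loop, and so are invariant under conjugation. They are the only values of $\kappa$. By Step 1 of the proof of Proposition~\ref{prop:continue}, every element of $\K$ is freely homotopic to some $O_1(\beta)$. Thus $\K$ has only two pairs, a contradiction.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:class}]
Only $m=3$ remains. By Theorem~\ref{thm:group}, $\pi_1(\M)$ is virtually abelian. By Perelman's geometrization theorem, $\M$ is then flat, covered by $\Sp^2\times\R$, or a spherical space form (Scott, 1983; Aschenbrenner et al., 2015). A flat $\M$ is $\T^3$ by Theorem~\ref{thm:group}(c). The closed manifolds covered by $\Sp^2\times\R$ are $\Sp^1\times\Sp^2$, $\Sp^1\tilde\times\Sp^2$, $\Sp^1\times\RP^2$ and $\RP^3\#\RP^3$. The last is excluded because the infinite dihedral group has trivial center.

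Let $\M$ be a spherical space form other than $\Sp^3$. It is orientable. Its group is the product of a cyclic group and a group of coprime order from the following list (Milnor, 1957), where $k\ge1$, $j\ge2$, and $P_{48}$ and $P_{120}$ are the binary octahedral and icosahedral groups.
\[
\begin{array}{l|cccccc}
\text{group}&1&Q_{8k}&P_{48}&P_{120}&D_{2^j(2k+1)}&P'_{8\cdot3^k}\\\hline
\text{abelianization}&0&\Z_2^2&\Z_2&0&\Z_{2^j}&\Z_{3^k}
\end{array}
\]
By Proposition~\ref{prop:homology}, $H_1(\M;\Z)=\Z_2^b$, where $b\ge1$ is the number of conjugacy classes in $\K$. This leaves $\Z_2$, $Q_{8k}$ and $P_{48}$. Recall that $\K$ generates and has at most three inverse pairs.

For $P_{48}$, the set $\K$ is a single class. Its image in the quotient $S_4$ is a generating class with at most three inverse pairs, so it is the class of four-cycles. These form three pairs, no two of which commute. This contradicts Lemma~\ref{lem:three}.

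For $Q_{8k}=\langle r,s\mid r^{4k}=1,\ s^2=r^{2k},\ srs^{-1}=r^{-1}\rangle$ with $k\ge2$, the set $\K$ consists of two classes. The elements outside $\langle r\rangle$ form two classes of $k$ inverse pairs each. Hence $\K$ contains exactly one of these, and $k=2$. After renaming $s$, we have $\K=\{s^{\pm1},(sr^2)^{\pm1},r^{\pm i}\}$, where $i$ is odd because $\K$ generates. No two of $s$, $sr^2$, $r^i$ commute, which again contradicts Lemma~\ref{lem:three}.

The remaining groups $\Z_2$ and $Q_8$ give $\RP^3$ and $\Sp^3/Q_8$.
\end{proof}

\section{Constructions}

\subsection{The eleven manifolds}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:class}]
Diffeomorphic analytic manifolds are analytically diffeomorphic by the Grauert--Morrey theorem, so one model of each type suffices. We use the classical ones:
\begin{gather*}
\Sp^k\subset\R^{k+1},\qquad\RP^k=\{vv^\top:v\in\Sp^k\},\qquad\Sp^1\tilde\times\Sp^2=\{vw^\top:v\in\Sp^1,\ w\in\Sp^2\},\\
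\Sp^3/Q_8=\{R\operatorname{diag}(1,2,3)R^\top:R\in\mathrm{SO}(3)\}.
\end{gather*}
Take $\Xi=\M$ and the regular loss $\|x-z\|^2$. Each model lies in a sphere about the origin, so $L_N$ is a constant minus $2\langle x,\bar\xi\rangle$, where $\bar\xi$ is the sample mean. The claim is immediate on $\Sp^k$. In the other cases the critical points correspond to eigenvectors of $\bar\xi$, signed singular pairs of $\bar\xi$, and matrices commuting with $\bar\xi$. A nonoptimal one is strictly improved by an arbitrarily small rotation. One rotates toward a leading eigenvector, toward a leading singular pair (or moves $v$ alone if $v^\top\bar\xi w<0$), or in a plane where the eigenvalues of $x$ and $\bar\xi$ are oppositely ordered (Brockett, 1991). Finally, on a product the objective is a sum of objectives on the factors, so products of benign models are benign.
\end{proof}

\subsection{A smooth family}

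\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Choose $c_1,\ldots,c_g\in\R^2$ at mutual distances above $6$, and $R>6+\max_j\|c_j\|$. Put $d_j(p)=\|p-c_j\|$ for $j\ge1$ and $d_0(p)=R-\|p\|$. The set $E=\{p:\min_jd_j(p)\ge1\}$ is a disc with $g$ holes, and at each point at most one $d_j$ is at most $3$.

Let $r:[1,\infty)\to[0,1]$ be concave, nondecreasing and smooth on $(1,\infty)$, with $r(t)=\sqrt{t-1}$ near $1$ and $r=1$ on $[3,\infty)$. The function $\varrho=\min_jr(d_j)^2$ on $E$ extends smoothly to $\R^2$ with bounded second derivatives. Define
\[
\M=\{(p,y)\in E\times\R^2:\|y\|^2=\varrho(p)\}.
\]
This is the boundary of $E\times\mathbb D^2$ with its corners smoothed, so it is the required connected sum.

For small $\varepsilon>0$, the function $\varphi(p)=\|p\|^2-\varepsilon\varrho(p)$ is strongly convex. Take $\Xi=\M$ and
\[
\ell\bigl((p,y),(p',y')\bigr)=\varphi(p)-\varphi(p')-\langle\nabla\varphi(p'),p-p'\rangle+\varepsilon\|y-y'\|^2.
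\]
The point $(p',y')$ is its unique and nondegenerate minimizer, so the loss is regular. Since $\varphi(p)+\varepsilon\|y\|^2=\|p\|^2$ on $\M$, every $L_N$ equals $\|p-a\|^2-2\langle b,y\rangle$ up to a constant, for some $a,b\in\R^2$. Its minimum over $y$ is
\[
F(p)=\max_jF_j(p),\qquad F_j(p)=\|p-a\|^2-2\|b\|\,r(d_j(p)).
\]

Let $(p,y)$ be a local minimizer. If $b\ne0$, then $y\ne0$, since at $y=0$ all $y$-directions are tangent to $\M$. Minimizing on the circle then shows that $y$ is a positive multiple of $b$. If $b=0$, the objective does not depend on $y$. In both cases the value is $F(p)$, and $p$ is a local minimizer of $F$ on $E$. Near $p$ we have $F=F_j$ and $E=\{d_j\ge1\}$ for a single $j$. As $F\ge F_j$ on $E$, it suffices to show that local minimizers of $F_j$ on $\{d_j\ge1\}$ are global.

For $j=0$, this is a convex problem. For $j\ge1$, put $s=\|a-c_j\|$ and use polar coordinates $(t,\vartheta)$ about $c_j$, in which
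\[
F_j=\bigl\{(t-s)^2-2\|b\|\,r(t)\bigr\}+2ts\,(1-\cos\vartheta).
\]
The last term is nonnegative, and varying $\vartheta$ shows that it vanishes at a local minimizer. Then $t$ locally minimizes the convex function in braces, so the minimizer is global.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arnold, R., Jupp, P. E. and Schaeben, H. (2018). Statistics of ambiguous rotations. \emph{J. Multivariate Anal.} 165, 73--85.

Aschenbrenner, M., Friedl, S. and Wilton, H. (2015). \emph{3-Manifold Groups}. European Mathematical Society.

Banchoff, T. F. (1970). The spherical two-piece property and tight surfaces in spheres. \emph{J. Differential Geom.} 4, 193--205.

Boumal, N., Criscitiello, C. and Rebjock, Q. (2026). Smooth, globally Polyak--\L ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972.

Brockett, R. W. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.} 146, 79--91.

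Cecil, T. E. and Ryan, P. J. (1985). \emph{Tight and Taut Immersions of Manifolds}. Pitman.

Chang, X., Hu, Q. and Qiao, N. (2026). Riemannian sample-average approximation under Markov dependence: finite-sample guarantees, one-step refinement, and inference. arXiv preprint, November 2026.

Chi, Q.-S. (2011). Taut submanifolds are algebraic. arXiv:1102.1704.

Gorodski, C. (2006). Taut submanifolds. arXiv:math/0606347.

Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fr\'echet means. arXiv:2402.12290.

Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.

Milnor, J. (1957). Groups which act on $S^n$ without fixed points. \emph{Amer. J. Math.} 79, 623--630.

Pinkall, U. and Thorbergsson, G. (1989). Taut 3-manifolds. \emph{Topology} 28, 389--401.

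Scott, P. (1983). The geometries of 3-manifolds. \emph{Bull. London Math. Soc.} 15, 401--487.

Thorbergsson, G. (1988). Homogeneous spaces without taut embeddings. \emph{Duke Math. J.} 57, 347--355.

Thorbergsson, G. (1991). Tight analytic surfaces. \emph{Topology} 30, 423--428.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 497--540.

Zhang, Q., Bao, C., Lin, H. and Hu, M. (2023). Averaging orientations with molecular symmetry in cryo-EM. arXiv:2301.05426.

\endgroup
\end{document}
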